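\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\lphi}{\underline{\phi}_n}
\newcommand{\uphi}{\bar{\phi}_n}
\newcommand{\gz}{\gamma^0}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}[section]

\title{A Short Proof of Posterior Consistency for\\
Bayesian Ultrahigh-Dimensional Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shang and Li proved that, in sparse linear regression with $p\gg n$ and a prior that caps the model size,
the posterior probability of the true model tends to one, uniformly in the cap and in the slab variances.
We give a short, self-contained proof under the same assumptions.
It rests on a geometric fact: a model at Hamming distance $h$ from the truth can profit from the noise in at most $h$ directions.
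A single chi-square bound then controls underfitted and overfitted models together, and the binomial theorem sums their posterior odds.
The same tools handle a cap that is too small, and show that polynomially growing slab variances suffice.
\end{abstract}

\section{Introduction}

Consider data $Z=(Y,X)$ generated by the linear model
\begin{equation}\label{true:model}
Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma_0^2I_n),
\end{equation}
in which $\sigma_0>0$ is fixed and the $n\times p$ matrix $X=(X_1,\ldots,X_p)$ is deterministic or independent of $\epsilon$.
The dimension satisfies $p/n\to\infty$, while only $s_n\ge1$ coordinates of $\beta^0$ are nonzero.
A Bayesian selection method is called \textit{posterior consistent} when the posterior probability of the support of $\beta^0$ tends to one.

Shang and Clayton \cite{SC11} established this property for a spike-and-slab model with $p\le n$.
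Shang and Li \cite[Theorem 3.2]{SL13} reached exponentially large $p$ by giving no prior mass to models with more than $t_n$ variables.
Their proof splits the log posterior odds into five terms and uses three maximal inequalities.
Overfitted and underfitted models are estimated and summed separately, and several of the estimates are taken from \cite{SC11}.

Later work treats related priors, again by partitioning the model space.
For a continuous spike, \cite{NH14} used four classes of wrong models, and \cite{LDR20} followed that route for a point-mass spike.
For Zellner's prior, \cite{YWJ16} treated small and large models by different arguments.
For several priors, \cite{R18} integrated chi-square and $F$ tail bounds, separately for models that do and do not contain the truth.
The shortest argument known to us is that of Martin, Mess and Walker \cite{MMW17}, for a fractional likelihood,
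a data-centered prior and known variance. Fang and Ghosh \cite{FG22} extended it to unknown variance.

In this paper we prove the theorem of \cite{SL13}, including its uniformity in the hyperparameters,
from one inequality that is valid for every wrong model.
The only uniform probability estimate is a union bound over chi-square variables, one per model, and it needs no condition on the design.
No result from the papers above is assumed. The ideas we owe to them are identified in Section \ref{large:tn}.

Section \ref{sec:model} recalls the Bayesian model. Section \ref{sec:main} states the theorem, compares our proof with earlier ones,
and records two by-products. Section \ref{sec:conc} concludes, and the appendix contains the proofs.

\section{The hierarchical model and its posterior on model space}\label{sec:model}

We identify a model with a set $\gamma\subset\{1,\ldots,p\}$, and write $\gz$ for the support of $\beta^0$.
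Let $X_\gamma$ consist of the columns of $X$ indexed by $\gamma$, and let $P_\gamma$ be the orthogonal projection onto their span,
with $P_\emptyset=0$. The residual sum of squares, the missed signal and the Hamming distance to the truth are
\[
R_\gamma=\|(I_n-P_\gamma)Y\|^2,\qquad
v_\gamma=(I_n-P_\gamma)X\beta^0,\qquad
h_\gamma=|\gamma\setminus\gz|+|\gz\setminus\gamma|.
\]
Exactly $\binom ph$ models have $h_\gamma=h$, so for $x\ge0$,
\begin{equation}\label{binom}
\sum_{\gamma\ne\gz}x^{h_\gamma}=(1+x)^p-1\le e^{px}-1.
\end{equation}

The hierarchical model of \cite{SL13} is
\[
Y|\beta,\sigma^2\sim N(X\beta,\sigma^2I_n),\qquad
\beta_j|\gamma,\sigma^2\stackrel{\rm ind}{\sim}
\begin{cases}N(0,c_j\sigma^2),&j\in\gamma,\\ \delta_0,&j\notin\gamma,\end{cases}
\qquad 1/\sigma^2\sim\chi^2_\nu,
\]
with $\nu$ fixed. The model prior $p(\gamma)$ is positive for $|\gamma|\le t_n$ and zero otherwise.
Given $\gamma$ and $\sigma^2$, the response is $N(0,\sigma^2V_\gamma)$, where $V_\gamma=I_n+\sum_{j\in\gamma}c_jX_jX_j^T$.
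A gamma integral over $1/\sigma^2$ therefore gives
\begin{equation}\label{post}
p(\gamma|Z)\propto p(\gamma)\,(\det V_\gamma)^{-1/2}\,Q_\gamma^{-(n+\nu)/2},
\qquad Q_\gamma=1+Y^TV_\gamma^{-1}Y.
\end{equation}

\section{Main results}\label{sec:main}

Put $k_n=\|\beta^0\|^2$ and $\psi_n=\min_{j\in\gz}|\beta_j^0|$.
The symbols $\sup_c$ and $\inf_c$ range over $c_1,\ldots,c_p\in[\lphi,\uphi]$, where $\lphi>1$.\footnote{For large $n$ this is automatic
under the assumptions of \cite{SL13}. If $\lphi\le1$ along a subsequence, then $\log p=o(\log\lphi)$ forces $n\lphi\to0$ there,
which contradicts $n\psi_n^2\to\infty$ and $\psi_n^2\le k_n=O(\lphi)$.}
We write $A\succeq B$ when $A-B$ is positive semidefinite.

\subsection{When $t_n\ge s_n$}\label{large:tn}
\renewcommand{\theAssumption}{A.\arabic{Assumption}}

Let the cap vary over $s_n\le t_n\le r_n$. Among the models $\gamma\neq\gz$ with $|\gamma|\le r_n$,
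let $S_1$ collect those containing $\gz$ and $S_2$ the others. The hypotheses are those of \cite{SL13}.

\begin{Assumption}\label{A1}
For some constant $c_0>0$, with probability tending to one,
\begin{align*}
X_{\gamma\setminus\gz}^T(I_n-P_{\gz})X_{\gamma\setminus\gz}&\succeq (n/c_0)I &&\text{for all }\gamma\in S_1,\\
c_0nI\succeq X_{\gz\setminus\gamma}^TX_{\gz\setminus\gamma}\succeq
X_{\gz\setminus\gamma}^T(I_n-P_\gamma)X_{\gz\setminus\gamma}&\succeq (n/c_0)I &&\text{for all }\gamma\in S_2.
\end{align*}
\end{Assumption}

\begin{Assumption}\label{A2}
For some constant $C$, $p(\gamma)\le Cp(\gz)$ for all $n$, all $\gamma$ and all $t_n\in[s_n,r_n]$.
\end{Assumption}

\begin{Assumption}\label{A3}
With $L_n=n\log(1+\min\{1,\psi_n^2\})$,
\begin{enumerate}[(i).]
\item $s_n=o(n)$;
\item $n\psi_n^2\to\infty$;
\item $s_n<r_n\le n/2$ and $r_n\log p=o(L_n)$;
\item $s_n\log(1+c_0n\uphi)=o(L_n)$;
\item $\log p=o(\log\lphi)$ and $k_n=O(\lphi)$.
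\end{enumerate}
\end{Assumption}

\begin{Theorem}[Shang and Li]\label{thm1}
If Assumptions \ref{A1}--\ref{A3} hold, then
\[
\min_{s_n\le t_n\le r_n}\inf_c\,p(\gz|Z)\to1\quad\text{in probability.}
\]
\end{Theorem}

The proof, in the appendix, also shows that the error is $o_\Pr(p^{-M})$ for every fixed $M$.
Its starting point is the deterministic inequality
\begin{equation}\label{key}
R_\gamma-R_{\gz}\ \ge\ \tfrac12\|v_\gamma\|^2-2\|H_\gamma\epsilon\|^2,
\end{equation}
where $H_\gamma$ is an orthogonal projection of rank at most $h_\gamma$.
Each spurious variable contributes at most one direction to $H_\gamma$, and all the missed variables together contribute the single direction $v_\gamma$.
Thus $h_\gamma$ bounds the degrees of freedom of the noise, and by (\ref{binom}) it also counts the models.

We now compare this with the literature.
Expanding $R_\gamma-R_{\gz}$ through the model $\gamma\cap\gz$, so that the linear and quadratic noise terms are orthogonal,
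is an idea from \cite[Appendix C3 of the arXiv version]{MMW17} and \cite[proof of Theorem 3]{FG22}.
There it gives a moment generating function bound for underfitted models; \cite{R09} has an earlier bound of that kind for models of the true size.
Absorbing a cross term into a square and taking a weighted union bound are standard devices, as in \cite{BM01}.
The matrix estimates in our Lemma \ref{lemma2} are also standard, and versions of them appear in \cite{SC11}.

Our contribution is to merge the two noise terms into one projection, to charge the extra dimension to a missed variable,
and to run the whole proof in terms of $h_\gamma$. This removes the following steps.
\begin{enumerate}[(i).]
\item The three maximal inequalities of \cite{SL13} become one, and the five-term decomposition is not needed.
\item The separate probabilistic analyses of different classes of models in \cite{SL13,NH14,R18,MMW17,FG22}, each with its own summation,
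become one application of (\ref{key}) and the identity (\ref{binom}).
We distinguish $S_1$ from $S_2$ only to read off the two lines of Assumption \ref{A1}.
\item Since (\ref{key}) holds pointwise, the unknown variance requires only the law of large numbers for $R_{\gz}$.
The argument of \cite{FG22} takes expectations, and needs noncentral chi-square tail bounds for the individual $R_\gamma$.
\end{enumerate}
This comparison concerns methods. The later papers prove theorems for other priors, some under weaker signal conditions, and we do not reprove those.

\subsection{When $0<t_n<s_n$}\label{small:tn}
\renewcommand{\theAssumption}{B.\arabic{Assumption}}
\setcounter{Assumption}{0}

A cap below $s_n$ excludes the true model, but the posterior still avoids spurious variables.
The following conditions are implied by Assumptions B.1--B.3 of \cite{SL13}.

\begin{Assumption}\label{B1}
For a constant $d_0>0$ and a positive sequence $\rho_n$, with probability tending to one,
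$d_0nI\succeq X_\gamma^TX_\gamma\succeq(n/d_0)I$ whenever $0<|\gamma|\le s_n$, and
$\rho_nI\succeq X_{\gz\setminus\gamma}^TP_\gamma X_{\gz\setminus\gamma}$ whenever $|\gamma|<s_n$.
\end{Assumption}

\begin{Assumption}\label{B2}
For some constant $C$, $p(\gamma)\le Cp(\gamma')$ whenever $|\gamma|,|\gamma'|\le t_n<s_n$.
\end{Assumption}

\begin{Assumption}\label{B3}
$k_n=O(\lphi)$ and $\rho_n+s_n\log p=o(\min\{n,\log\lphi\})$.
\end{Assumption}

\begin{Theorem}\label{thm2}
If Assumptions \ref{B1}--\ref{B3} hold, then
\[
\max_{0<t_n<s_n}\sup_c\sum_{\gamma\not\subset\gz,\ |\gamma|\le t_n}\frac{p(\gamma|Z)}{p(\gamma\cap\gz|Z)}\to0
\quad\text{in probability.}
\]
\end{Theorem}

This contains \cite[Theorem 3.4]{SL13}, which bounds a maximum over models rather than a sum, and has $s_n^2\log p$ in place of $s_n\log p$.

\subsection{Extension to polynomially growing slab variances}

Assumption \ref{A3} (v) makes $\lphi$ exceed every power of $p$. Much less is needed.

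\begin{Theorem}\label{thm3}
Theorem \ref{thm1} remains true when the condition $\log p=o(\log\lphi)$ is replaced by $n\lphi\ge p^{2+\delta}$ for a fixed $\delta>0$.
\end{Theorem}

\begin{Remark}\upshape
The scale $p^{2+\delta}$ is familiar from \cite{NH14}, and the exponent $2$ cannot be lowered.
Take a flat prior, $t_n>s_n$, $c_j=\lphi$ and $\|X_j\|^2=n$.
Adding one variable to $\gz$ does not increase $Q_{\gz}$, and it multiplies $\det V_{\gz}$ by at most $1+n\lphi$.
Hence $1/p(\gz|Z)\ge1+(p-s_n)(1+n\lphi)^{-1/2}$.
\end{Remark}

\section{Conclusions}\label{sec:conc}

Under the size-control prior, noise can raise the posterior odds of a wrong model by at most a fixed power of $p$
per misclassified variable. The assumptions of \cite{SL13} ensure that every wrong model loses more than this,
through its determinant or through the signal it misses.
The event on which the noise is controlled does not involve $t_n$ or the $c_j$, so uniformity in these hyperparameters takes no extra work.

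\section*{APPENDIX: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{P.\arabic{equation}}

Theorem \ref{thm1} follows from two elementary lemmas. Neither uses Assumptions \ref{A1}--\ref{A3}.

\begin{lemma}\label{lemma1}
For each $\gamma$, inequality (\ref{key}) holds with an orthogonal projection $H_\gamma$ of rank at most $h_\gamma$
that depends only on $X$ and $\beta^0$. With probability tending to one,
\begin{equation}\label{noise}
\|H_\gamma\epsilon\|^2\le8\sigma_0^2h_\gamma\log p\qquad\text{for all }\gamma.
\end{equation}
\end{lemma}

\subsection*{Proof of Lemma \ref{lemma1}}
Let $w=\gamma\cap\gz$, let $\Pi$ be the orthogonal projection onto the span of $v_\gamma$, and put $H_\gamma=P_\gamma-P_w+\Pi$.
This is an orthogonal projection because $P_\gamma v_\gamma=0$.
Its rank is at most $h_\gamma$, because $P_\gamma-P_w$ has rank at most $|\gamma\setminus\gz|$ and $\Pi=0$ when $\gz\setminus\gamma$ is empty.
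By $\|P_{\gz}\epsilon\|\ge\|P_w\epsilon\|$ and $2ab\le a^2/2+2b^2$,
\begin{align*}
R_\gamma-R_{\gz}&=\|v_\gamma\|^2+2v_\gamma^T\epsilon-\|P_\gamma\epsilon\|^2+\|P_{\gz}\epsilon\|^2\\
&\ge\|v_\gamma\|^2-2\|v_\gamma\|\,\|\Pi\epsilon\|-\|(P_\gamma-P_w)\epsilon\|^2
\ \ge\ \tfrac12\|v_\gamma\|^2-2\|H_\gamma\epsilon\|^2.
\end{align*}
Given $X$, the variable $\|H_\gamma\epsilon\|^2/\sigma_0^2$ is $\chi^2_d$ with $d\le h_\gamma$, and $Ee^{\chi_d^2/4}=2^{d/2}$.
By Markov's inequality and (\ref{binom}), the probability that (\ref{noise}) fails is at most
$\sum_{\gamma\ne\gz}(\sqrt2/p^2)^{h_\gamma}\le e^{\sqrt2/p}-1\to0$. \hfill$\Box$

\begin{lemma}\label{lemma2}
Let $\lambda>0$ and let all $c_j\ge\lphi$.
\begin{enumerate}[(i).]
\item $Q_\gamma\ge1+R_\gamma$. If $X_\gamma^TX_\gamma\succeq\lambda I$, then also $Q_\gamma\le1+R_\gamma+\|Y\|^2/(\lambda\lphi)$.
\item If $w\subset\gamma$ and $X_{\gamma\setminus w}^T(I_n-P_w)X_{\gamma\setminus w}\succeq\lambda I$, then
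$\det V_\gamma/\det V_w\ge(1+\lambda\lphi)^{|\gamma\setminus w|}$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{lemma2}}
The matrix $V_\gamma$ preserves the span of $X_\gamma$ and is the identity on its orthogonal complement. Hence
$V_\gamma^{-1}=(I_n-P_\gamma)+P_\gamma V_\gamma^{-1}P_\gamma\succeq I_n-P_\gamma$.
If $X_\gamma^TX_\gamma\succeq\lambda I$, then $V_\gamma\succeq\lphi X_\gamma X_\gamma^T$ has eigenvalues at least $\lambda\lphi$ on that span.
This proves (i). For (ii), let $B$ have the columns $\sqrt{c_j}X_j$, $j\in\gamma\setminus w$, so that $V_\gamma=V_w+BB^T$. Then
$\det V_\gamma/\det V_w=\det(I+B^TV_w^{-1}B)$, and $B^TV_w^{-1}B\succeq B^T(I_n-P_w)B\succeq\lambda\lphi I$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm1}}
Taking $\gamma=\emptyset$ in Assumption \ref{A1} gives $c_0nI\succeq X_{\gz}^TX_{\gz}\succeq(n/c_0)I$. For such $X$, Lemma \ref{lemma2} (i) yields
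\[
1+R_{\gz}\le Q_{\gz}\le1+R_{\gz}+\xi,\qquad\text{where }\ \xi=c_0\|Y\|^2/(n\lphi),
\]
and $E(\xi|X)\le c_0(c_0k_n+\sigma_0^2)/\lphi=O(1)$. So $\xi=O_\Pr(1)$.
Also $R_{\gz}/n\to\sigma_0^2$ in probability, since $R_{\gz}\sim\sigma_0^2\chi^2_{n-s_n}$.
Hence, with probability tending to one, we have the inequalities of Assumption \ref{A1}, the bound (\ref{noise}),
$\xi\le\sigma_0^2\log p$, and $n\sigma_0^2/2\le Q_{\gz}\le2n\sigma_0^2$ for all $c$.
On this event the rest of the proof is deterministic, and uniform in $t_n$, $c$ and $\gamma\in S_1\cup S_2$.

By Lemma \ref{lemma2} (i), (\ref{key}), (\ref{noise}) and $h_\gamma\ge1$,
\[
Q_\gamma-Q_{\gz}\ge R_\gamma-R_{\gz}-\xi\ge\tfrac12\|v_\gamma\|^2-17\sigma_0^2h_\gamma\log p.
\]
Put $x=\|v_\gamma\|^2/(4n\sigma_0^2)$ and $y=34h_\gamma(\log p)/n$. As $h_\gamma\le2r_n$, Assumption \ref{A3} (iii) gives $y\le1/2$ for large $n$. Thus
$Q_\gamma/Q_{\gz}\ge1+x-y\ge(1+x)(1-y)\ge(1+x)e^{-2y}$.
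Inserting this in (\ref{post}), and using Assumption \ref{A2} and $n/2\le(n+\nu)/2\le n$, we get
\begin{equation}\label{master}
\frac{p(\gamma|Z)}{p(\gz|Z)}\le C\,p^{68h_\gamma}e^{-D_\gamma/2},\qquad
D_\gamma=\log\frac{\det V_\gamma}{\det V_{\gz}}+n\log\Big(1+\frac{\|v_\gamma\|^2}{4n\sigma_0^2}\Big).
\end{equation}

We claim that $D_\gamma/(h_\gamma\log p)\to\infty$ uniformly.
For $\gamma\in S_1$, Lemma \ref{lemma2} (ii) gives $D_\gamma\ge h_\gamma\log(1+n\lphi/c_0)$, and Assumption \ref{A3} (v) applies.
For $\gamma\in S_2$, we have $\|v_\gamma\|^2\ge n\psi_n^2/c_0$, $\det V_\gamma\ge1$ and $\det V_{\gz}\le(1+c_0n\uphi)^{s_n}$, so
\[
D_\gamma\ge n\log\big(1+\psi_n^2/(4c_0\sigma_0^2)\big)-s_n\log(1+c_0n\uphi).
\]
The first term is at least a positive constant times $L_n$, while the second term and $h_\gamma\log p$ are $o(L_n)$
by Assumption \ref{A3} (iv) and (iii). The claim follows.

For any fixed $M\ge0$ and large $n$, the odds in (\ref{master}) are therefore at most $Cp^{-(M+2)h_\gamma}$. By (\ref{binom}),
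\[
1-p(\gz|Z)\le\sum_{\gamma\ne\gz}\frac{p(\gamma|Z)}{p(\gz|Z)}\le C\big(e^{p^{-M-1}}-1\big)=o(p^{-M}).
\]
This proves Theorem \ref{thm1}. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm2}}
As above, with probability tending to one we have the inequalities of Assumption \ref{B1}, the bound (\ref{noise}),
$R_{\gz}\ge n\sigma_0^2/2$ and $d_0\|Y\|^2/(n\lphi)\le\log p$. We work on this event.
Let $\gamma\not\subset\gz$ with $|\gamma|\le t_n$, and put
$w=\gamma\cap\gz$, $b=\|\beta^0_{\gz\setminus\gamma}\|^2$ and $a_n=\rho_n+s_n\log p$.

If $w\subset u$ and $|u|\le s_n$, then $(I_n-P_w)X_{u\setminus w}z=X_uz'$ for a vector $z'$ that extends $z$.
Hence $\|(I_n-P_w)X_{u\setminus w}z\|^2\ge n\|z\|^2/d_0$.
The choice $u=\gz$ gives $\|v_w\|^2\ge nb/d_0$. The choice $u=\gamma$ and Lemma \ref{lemma2} (ii) give $\det V_\gamma/\det V_w\ge n\lphi/d_0$.

Next, $R_w-R_\gamma=\|(P_\gamma-P_w)Y\|^2\le2\rho_nb+2\|H_\gamma\epsilon\|^2$ by Assumption \ref{B1}.
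Since $h_\gamma\le2s_n$ and $h_w\le s_n$, the two lemmas show that, for a constant $K$ and large $n$,
\begin{align*}
Q_w-Q_\gamma&\le\log p+2\rho_nb+32\sigma_0^2s_n\log p\le Ka_n(1+b),\\
Q_w\ge R_w&\ge n\sigma_0^2/2+nb/(2d_0)-16\sigma_0^2s_n\log p\ge n(1+b)/K.
\end{align*}
Thus $Q_\gamma/Q_w\ge1-K^2a_n/n\ge e^{-2K^2a_n/n}$, and (\ref{post}) gives
\[
p(\gamma|Z)/p(w|Z)\le C(n\lphi/d_0)^{-1/2}e^{2K^2a_n}.
\]
The sum has at most $p^{s_n}\le e^{a_n}$ terms and $a_n=o(\log\lphi)$, so it tends to zero uniformly in $t_n$ and $c$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm3}}
The proof of Theorem \ref{thm1} used $\log p=o(\log\lphi)$ only to bound $D_\gamma$ on $S_1$, so only the sum over $S_1$ needs attention.
For $\gamma\in S_1$ we have $R_{\gz}-R_\gamma=\|H_\gamma\epsilon\|^2$.
Fix $\theta\in(0,1)$ with $\theta^3(1+\delta/2)>1$, so that $(n\lphi/c_0)^{1/2}\ge p^{1/\theta^3}$ for large $n$.
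With probability tending to one, for all $c$ and all $\gamma\in S_1$,
\[
Q_\gamma\ge R_{\gz}-8\sigma_0^2r_n\log p\ge\theta(n+\nu)\sigma_0^2
\qquad\text{and}\qquad Q_{\gz}-Q_\gamma\le\xi+\|H_\gamma\epsilon\|^2.
\]
Now (\ref{post}), Lemma \ref{lemma2} (ii) and $Q_{\gz}/Q_\gamma\le\exp\{(Q_{\gz}-Q_\gamma)/Q_\gamma\}$ give
\[
\frac{p(\gamma|Z)}{p(\gz|Z)}\le Ce^{\xi/(2\theta\sigma_0^2)}\,T_\gamma^{1/\theta^2},\qquad
T_\gamma=p^{-h_\gamma/\theta}\exp\Big(\frac{\theta\|H_\gamma\epsilon\|^2}{2\sigma_0^2}\Big).
\]
This bound is free of $t_n$ and $c$. By $Ee^{\theta\chi^2_d/2}=(1-\theta)^{-d/2}$ and (\ref{binom}),
\[
E\sum_{\gamma\in S_1}T_\gamma\le\exp\big\{(1-\theta)^{-1/2}p^{1-1/\theta}\big\}-1\to0.
\]
Since $\sum T_\gamma^{1/\theta^2}\le(\sum T_\gamma)^{1/\theta^2}$ and $\xi=O_\Pr(1)$, the odds summed over $S_1$ tend to zero in probability. \hfill$\Box$

\end{document}
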